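# Fixed-Step Finite-Time Gradient Descent at a Constant Operating Point: Gaussian Networks Are Generically Unbounded or Switch Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time gradient descent has been proposed for training the weights, centers and widths of the radial basis function neural network (RBFNN) in a helicopter attitude controller. This paper asks whether the trained parameters stay bounded when the network input and the disturbance are constant, the error signal is exact, the learning rate is fixed, and the exponent satisfies $0<p<1$. First, a function of the center and width of each neuron is constructed that never decreases. Then it is proved that, for all but finitely many disturbance values and almost every initialization, either the parameters are unbounded or the network output tends to zero. In addition, for every nonzero disturbance, exact asymptotics are obtained on a nonempty open set of initializations. There the error decays like $k^{-1/2}(\ln k)^{(5+p)/4}$, with an explicit constant independent of the learning rate, while all parameters grow polynomially. Finally, a single scalar neuron with zero initial weight, centered more than one width from the input, is shown to reach this regime for small disturbances and learning rates, unless its error vanishes exactly.

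## I. Introduction

Gaussian RBFNNs are widely used to estimate disturbances in adaptive control. In [1], all parameters of such a network were trained by gradient descent in a controller for a 3-DOF helicopter. In [2], Wang replaced each gradient component by its signed $p$-th power, motivated by finite-time gradient flows [3], [4]. In optimization this update is called the Powerball method [5]. The Lyapunov function in [2] does not contain the network parameters, so it leaves open what happens to them during a long hover.

Several works describe related iterations. In [6], Euler discretizations of finite-time flows were analyzed near a strict minimizer. In [7], normalized gradient descent was shown to oscillate across a manifold of minimizers and drift toward lower sharpness, for small learning rates and bounded intervals of slow time. Josz and Lai [8] used increasing functions to prove that almost every constant-step subgradient orbit leaves a neighborhood of certain minima. Attraction to flat minima was studied in [9], [10]. These results are local in space or in slow time. In the present problem the minimizers form a noncompact manifold with no flattest point.

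For ordinary gradient descent, the Euclidean norm of a scale-invariant group of parameters never decreases, which tunes the effective learning rate [11]. The center offset and width of a Gaussian neuron form such a group. However, the componentwise power destroys the orthogonality behind this fact.

The contributions of this paper, all for a constant network input, are as follows.

1. A non-Euclidean monotone quantity is found for each neuron. It is valid in every input dimension, for every step size and every error signal (Theorem 1).
2. For an exact error signal and a constant disturbance outside an explicit finite set, almost every orbit is unbounded unless the whole network switches off (Theorem 2). This result is global and holds for any number of neurons.
3. On a nonempty open set of initializations, the orbit is followed for infinite time at a fixed learning rate. Its error law and growth exponents are determined exactly (Theorem 3 and Corollary 1).

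The use of an increasing function together with a null-set argument follows [8], and the picture of a slow drift driven by oscillation follows [7].

Section II gives the model and three lemmas. Section III contains the main results, Section IV evaluates them for the tuning of [2], and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{sig}(x)^p=|x|^p\operatorname{sign}(x)$, and $x_+=\max\{x,0\}$. A superscript $+$ marks the next iterate, and $\Delta$ is the one-step increment. The relations $A\sim B$ and $A\asymp B$ mean that $A/B$ tends to $1$ and stays between positive constants, respectively.

## II. System Description and Preliminaries

### A. System description

The elevation channel in [2] has the form

$$\dot x_1=x_2,\qquad \dot x_2=c_1\bar u-c_2\cos x_1+d, \tag{1}$$

and the controller subtracts an RBFNN estimate of $d$. With exact differentiators, the training signal $E$ equals $d$ minus the network output [2, Eq. (15)].

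**Assumption 1.** The network input is a constant $x^*\in\mathbb R^N$, the disturbance is a constant $d\ne0$, and $E$ is exact.

**Assumption 2.** The exponent $p$ and the learning rate $\lambda$ are fixed numbers in $(0,1)$.

Assumption 1 idealizes hover. The input is exactly constant if the network is evaluated at the set point. Feedback through a fluctuating input is not treated here.

For $M$ neurons with weights $w_i$, centers $\mu_i$ and widths $\delta_i$, put

$$y_i=\mu_i-x^*,\quad q_i=e^{-\|y_i\|^2/\delta_i^2},\quad f_i=w_iq_i,\quad f=\sum_i f_i,\quad E=d-f. \tag{2}$$

With $\theta=(w_i,y_i,\delta_i)_{i\le M}$, the iteration [2, Eq. (14)] is

$$\theta^+=T\theta=\theta+u\,b(\theta),\qquad u=\lambda\operatorname{sig}(E)^p, \tag{3}$$

$$b_{w_i}=q_i^p,\qquad b_{y_{ij}}=-\operatorname{sig}\Big(\frac{f_iy_{ij}}{\delta_i^2}\Big)^p,\qquad b_{\delta_i}=\operatorname{sig}\Big(\frac{f_i\|y_i\|^2}{\delta_i^3}\Big)^p. \tag{4}$$

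Let $\Theta=\{\theta:(y_i,\delta_i)\neq0\text{ for all }i\}$. At $\delta_i=0$, set $q_i$ and the components (4) of neuron $i$ to zero. Then $f$ is smooth and $b$ is continuous on $\Theta$. The learning gain is

$$K=\nabla f\cdot b=\sum_i\Big(q_i^{1+p}+2\sum_j\Big|\frac{f_iy_{ij}}{\delta_i^2}\Big|^{1+p}+2\Big|\frac{f_i\|y_i\|^2}{\delta_i^3}\Big|^{1+p}\Big). \tag{5}$$

### B. Preliminaries

For $y\in\mathbb R^N$ define

$$G(y)=\int_0^\infty\|Y(t)\|^{2p}\,dt,\qquad Y_j(t)=\big(|y_j|^{1-p}-(1-p)t\big)_+^{1/(1-p)}. \tag{6}$$

The function $G$ is continuous, positive for $y\ne0$, and homogeneous of degree $1+p$. For $N=1$ it equals $|y|^{1+p}/(1+p)$.

**Lemma 1.** For every $y$ there are $g_1,\dots,g_N\ge0$ such that, for all $y'$,

$$G(y')-G(y)\ge\sum_jg_j\big(|y_j'|^{1+p}-|y_j|^{1+p}\big),\qquad (1+p)\sum_jg_j|y_j|^{2p}=\|y\|^{2p}. \tag{7}$$

*Proof:* First let $y$ and $y'$ have positive coordinates. The integrand in (6) is nondecreasing and locally absolutely continuous in $y_j$, so Tonelli's theorem permits differentiation under the integral. Use $\partial Y_j/\partial y_j=(Y_j/y_j)^p$ and $\dot Y_j=-Y_j^p$, and substitute $s=Y_j/y_j$. This gives $\partial_jG=(1+p)y_j^p\,g_j(y)$, where

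$$g_j(y)=\frac{2p}{1+p}\int_0^1\Big[\sum_l\big((y_l/y_j)^{1-p}-1+s^{1-p}\big)_+^{2/(1-p)}\Big]^{p-1}s\,ds. \tag{8}$$

The integrand is at most $s^{2p-1}$, so $g_j$ is bounded and continuous. It is also homogeneous of degree zero and nonincreasing in $y_l$ for $l\neq j$.

Euler's identity gives $G(y)=\sum_j g_jy_j^{1+p}$. Differentiating $G(Y(t))=\int_t^\infty\|Y\|^{2p}$ at $t=0$ gives the identity in (7).

The next step is the classical argument of Choquet for homogeneous submodular functions (see [12]). Put $v_j(t)=\min\{ty_j,y'_j\}$. While $v_j$ is increasing, $g_j(v(t))\ge g_j(ty)=g_j(y)$. Hence

$$\frac{d}{dt}G(v(t))\ge\sum_jg_j(y)\frac{d}{dt}v_j^{1+p}.$$

Integration gives $G(y')\ge\sum_j g_j(y)(y_j')^{1+p}$, which proves (7). General $y,y'$ follow by evenness and a limit along which the bounded numbers $g_j$ converge. ∎

**Lemma 2.** Let $C\ge2$, $0<\tau\le1/2$ and $J=[1-\tau,1+\tau]$. There are $\xi,C'>0$ with the following property. Suppose that $z_k>0$ for all $k$, that $z_0\le C$, and that

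$$z_{k+1}=(1+\xi_k')\,\big|(2+\xi_k)z_k^p-z_k\big|,\qquad|\xi_k|,|\xi_k'|\le\xi. \tag{9}$$

Then $z_k$ enters $J$ and never leaves it, and the expression between the bars is positive while $z_k\in J$. The sum of $z_k^p$ before entry is at most $C'$.

*Proof:* For $0<z\ne1$ we have $(z^p-1)/(z-1)\in(0,1)$, and so $|2z^p-z-1|<|z-1|$. Choose $c_0>0$ such that, for small $\xi$, $z_k\le c_0$ implies $2z_k\le z_{k+1}\le1/2$.

By compactness, for small $\xi$ the interval $J$ is invariant with the stated positivity, and every step from $[c_0,C]\setminus J$ reduces $|z-1|$ by a fixed amount. Thus $|z_k-1|$ decreases until entry, and the number of steps from $[c_0,C]\setminus J$ is bounded. Each run in $(0,c_0]$ is finite and contributes a bounded geometric sum. ∎

**Lemma 3.** Let $Z$ be the set on which $E$ or a coordinate of $\theta$ vanishes. Almost every orbit avoids $Z$.

*Proof:* The set $Z$ is null, and $T$ is analytic on each component of its complement. It suffices to show that $\det DT\not\equiv0$ on each component, for then preimages of null sets are null. We have

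$$DT=\mathrm{Id}+u\,Db-\lambda p|E|^{p-1}b\,\nabla f^{\mathsf T}.$$

If the component is a whole open orthant, let all $\delta_i\to0$; then $DT\to\mathrm{Id}$. Otherwise it has a boundary point inside an open orthant. There $E=0$ and $K>0$, and near that point $\det DT\sim-\lambda pK|E|^{p-1}$. ∎

## III. Main Results

### A. A monotone quantity

Define

$$I_i=G(y_i)+\frac{|\delta_i|^{1+p}}{1+p},\qquad B(s,t)=|t|^{1+p}-|s|^{1+p}-(1+p)\operatorname{sig}(s)^p(t-s). \tag{10}$$

By strict convexity, $B(s,t)>0$ for $s\ne t$.

**Theorem 1.** For every $\theta\in\Theta$ and every real $u$, the step $\theta^+=\theta+ub(\theta)$ satisfies

$$\Delta I_i\ \ge\ \sum_jg_jB(y_{ij},y_{ij}^+)+\frac{B(\delta_i,\delta_i^+)}{1+p}, \tag{11}$$

where the $g_j$ are given by Lemma 1 at $y_i$. Thus $I_i$ increases strictly unless $uf_iy_i=0$, in which case the center and width do not move.

*Proof:* The case $\delta_i=0$ is trivial. Otherwise put $\omega_i=u\operatorname{sig}(f_i)^p|\delta_i|^{-2p}$. Then

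$$\Delta y_{ij}=-\omega_i\operatorname{sig}(y_{ij})^p,\qquad\operatorname{sig}(\delta_i)^p\Delta\delta_i=\omega_i\|y_i\|^{2p}. \tag{12}$$

By (7), $\Delta G\ge\sum_jg_jB(y_{ij},y^+_{ij})-\omega_i\|y_i\|^{2p}$. The width term of $I_i$ changes by $B(\delta_i,\delta_i^+)/(1+p)+\omega_i\|y_i\|^{2p}$. Adding the two gives (11). Finally, $\Delta\delta_i\ne0$ whenever $uf_iy_i\ne0$. ∎

In particular, the segment from $\theta$ to $T\theta$ lies in $\Theta$. Therefore

$$E^+=E-\lambda\kappa\operatorname{sig}(E)^p,\qquad\kappa(\theta)=\int_0^1\nabla f(\theta+sub(\theta))\cdot b(\theta)\,ds, \tag{13}$$

and $\kappa$ is continuous. When $K,K^+>0$, the normalized error $z=|E|\,(\lambda K/2)^{-1/(1-p)}$ obeys

$$z^+=(K/K^+)^{1/(1-p)}\,\big|2(\kappa/K)z^p-z\big|. \tag{14}$$

The error changes sign exactly when the expression between the bars is positive.

### B. Boundedness analysis

Let

$$\mathcal D=\Big\{\frac jm\Big(\frac{\lambda m}2\Big)^{1/(1-p)}:\ j,m\in\mathbb Z,\ 1\le m\le M,\ |j|\le m\Big\}. \tag{15}$$

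**Theorem 2.** Let Assumptions 1 and 2 hold, and let $d\notin\mathcal D$. For almost every $\theta(0)$, one of the following holds:

1. $\sup_k\|\theta(k)\|=\infty$.
2. All $q_i(k)$ and $\delta_i(k)$ tend to zero, and $E(k)\to d$.

In particular, almost every orbit with $\liminf_k|E(k)|<|d|$ is unbounded.

*Proof:* By Lemma 3, it suffices to consider a bounded orbit that avoids $Z$. By Theorem 1, each $I_i$ has a positive finite limit. The set $\Omega$ of limit points is therefore a compact $T$-invariant subset of $\Theta$ on which each $I_i$ is constant. On $\Omega$ we thus have $Ew_iq_iy_i=0$, and $T$ moves only the weights.

*Step 1: each $q_i$ tends to $0$ or $1$.* No point $\theta\in\Omega$ can satisfy

$$0<q_i<1,\qquad E(\theta)\ne0,\qquad E(T\theta)\ne0. \tag{16}$$

Indeed, $w_i$ would vanish at both $\theta$ and $T\theta$, although it changes by $uq_i^p\ne0$.

Suppose that $0<q_i<1$ at some $\theta\in\Omega$. Replacing $\theta$ by $T\theta$ if necessary, we may assume $E(\theta)=0$. Then $\kappa(\theta)=K(\theta)>0$. By (13), there is a closed ball $\mathcal B$ about $\theta$ on which $0<q_i<1$ and $|E^+|\ge2|E|$.

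The orbit visits the concentric ball of half the radius infinitely often. Since $E(k)\ne0$, it leaves $\mathcal B$ after each visit. If $k_*$ is the last index before leaving, the distance traveled since the visit is at most $C|E(k_*)|^p$, by a geometric sum. Hence $|E(k_*)|$ is bounded below. A limit point of these $\theta(k_*)$ satisfies (16), a contradiction.

So $q_i\in\{0,1\}$ on $\Omega$. Since $q_i\circ T=q_i$ on $\Omega$, we have $\Delta q_i\to0$, and $q_i$ converges.

*Step 2: the error oscillates.* Let $A=\{i:q_i\to1\}$, and suppose that $m=|A|\ge1$. For $i\in A$, $y_i\to0$ and $|\delta_i|$ has a positive limit. On $\Omega$, the only nonzero components of $b$ are $b_{w_i}=1$ for $i\in A$. Thus $K,\kappa\to m$.

By (14) and Lemma 2, $E(k)$ eventually alternates in sign, and

$$|E(k)|\to\bar E=(\lambda m/2)^{1/(1-p)},\qquad|u(k)|\to2\bar E/m.$$

*Step 3: the weights converge along each parity.* Fix $i\in A$. On bounded sets, $B(s,t)\ge c(t-s)^2$. So (7), (11) and (12) give

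$$\sum_k\omega_i^2\|y_i\|^{2p}<\infty.$$

For large $k$ we have $|\omega_i|\asymp|w_i|^p$, and at least one of any two consecutive indices has $|w_i|\ge\bar E/(2m)$. The sum of $\|y_i\|^{2p}$ over those indices is finite. Since $\|y_i^+\|\le C\|y_i\|^p$, it follows that $\sum_k\|y_i\|^2<\infty$, and hence $\sum_k(1-q_i^p)<\infty$.

Consequently $w_i-w_l$ converges for $i,l\in A$, because its increment is $u(q_i^p-q_l^p)$. Also $\sum_{i\in A}w_i=d-E+o(1)$. Therefore $w_i$ tends to $v_i\pm\bar E/m$ along the two parities, for numbers $v_i$ with $\sum_{i\in A}v_i=d$.

*Step 4: contradiction.* Since $d\notin\mathcal D$, some $i\in A$ has $|v_i|\ne\bar E/m$. For this neuron, $|\omega_i|$ is eventually bounded below. Because $y_i\to0$, (12) gives $|y_{ij}^+|\ge2|y_{ij}|>0$ for all large $k$, which is impossible.

Hence all $q_i\to0$. Boundedness then gives $\delta_i\to0$ and $f\to0$. ∎

*Remark 1.* The conclusion depends on combining the two features of [2]. If centers and widths are frozen, $E(k)$ is bounded and determines $w(k)$ along a fixed line, so the weights are bounded. If $p=1$, orbits starting near a point with $E=0$ and $0<\lambda K<2$ converge, because $|E|$ contracts geometrically and the steps are summable. The same argument gives local convergence for $p<1$ if $|u|$ is capped at $|E|/K$.

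### C. Exact asymptotics

Define

$$\chi=\frac{2(1+p)}{1-p},\qquad a=\frac{5+p}2,\qquad\psi(\rho)=\Big(1+\frac{1-\rho}p\Big)^{-a}. \tag{17}$$

The function $\psi$ is strictly convex on $[0,1]$, with $\psi(0)>0$, $\psi(1)=1$ and $\psi'(1)>1$. It therefore has exactly one fixed point $\rho_*\in(0,1)$.

**Theorem 3.** Let Assumptions 1 and 2 hold. For all $M,N\ge1$ there is a nonempty open set of initial parameters on which the following statements hold.

1. The error alternates in sign, and
$$|E(k)|\sim|d|\,\sqrt{\frac2p}\;N^{-\frac{1-p}4}\,\chi^{-\frac{7+p}4}\;\frac{(\ln k)^{(5+p)/4}}{\sqrt k}. \tag{18}$$
2. Each of $|w_1|$, $\|\mu_1\|$, $\delta_1$ equals $k^{1/\chi+o(1)}$. For $i\ge2$, each of $|w_i|$, $\|\mu_i\|$, $\delta_i$ equals $k^{\rho_*/\chi+o(1)}$.
3. As a function of its input, the network converges to the constant $d$, uniformly on compact sets.

*Proof:* By the symmetry $(w,d)\mapsto(-w,-d)$, assume $d>0$. We work in the orthant where all coordinates of $\theta$ are positive. Distances and derivative bounds refer to the coordinates $\ln\theta$. Constants depend only on $p,d,M,N$.

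*Step 1: the drift field.* Dropping the neuron index except on $f_i$, put $\sigma=\|y\|^2/\delta^2$. The componentwise quotient $b/\theta$ is $(\alpha,-\gamma_j,\beta)$, where

$$\alpha=f_i^pw^{-1-p},\qquad\gamma_j=f_i^py_j^{p-1}\delta^{-2p},\qquad\beta=f_i^p\sigma^p\delta^{-1-p}.$$

Thus

$$r:=\frac\alpha\beta=\Big(\frac\delta w\Big)^{1+p}\sigma^{-p},\qquad\frac{\gamma_j}\beta=\Big(\frac{\|y\|}{y_j}\Big)^{1-p}\sigma^{-(1+p)/2}. \tag{19}$$

Let $\langle\cdot\rangle$ denote the mean over $j$ with weights $y_j^2/\|y\|^2$. The derivative of $\ln f_i=\ln w-\sigma$ along $b$ is

$$\ell=\alpha+2\sigma(\beta+\langle\gamma\rangle),$$

so $K=\sum_if_i\ell_i$. By (4), the derivative of $\ln|b_n|$ along $b$ is $p\zeta_n$, where

$$\zeta_w=\ell-\alpha,\qquad\zeta_{y_j}=\ell-2\beta-\gamma_j,\qquad\zeta_\delta=\ell-3\beta-2\langle\gamma\rangle.$$

Let $\nu$ be the mean of the $\zeta_n$ over all coordinates of all neurons, with the positive weights $b_n(\partial f/\partial\theta_n)/K$. Let $X$ be the vector field with components $b_n(\nu-\zeta_n)$. Then $Xf=0$, and substitution gives

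$$X\ln f_i=\ell(\nu-\Lambda),\qquad\Lambda=\ell-\frac P\ell,\qquad P=\alpha^2+2\sigma\big(3\beta^2+4\beta\langle\gamma\rangle+\langle\gamma^2\rangle\big). \tag{20}$$

Hence $\nu$ is also the mean of the $\Lambda_i$ with weights $f_i\ell_i/K$.

*Step 2: a region of the surface $f=d$.* Put

$$L_i=\ln\|y_i\|,\qquad L=\frac p{1+p}\ln\sum_ie^{(1+p)L_i/p},\qquad\pi_i=e^{(1+p)(L_i-L)/p}.$$

Then $\sum_i\pi_i=1$ and $0\le L-\max_iL_i\le\ln M$. Call the following functions *gauges*:

$$r_i-3,\qquad L^{1/4}\ln(y_{ij}/y_{il}),\qquad L^{3/2}\ln(\Lambda_i/\Lambda_l). \tag{21}$$

Let $\mathcal R$ be the set where $f=d$, $L\ge L_0$, all $L_i\ge0$, all $\sigma_i\ge L/2$, and all gauges lie in $[-1,1]$. The constant $L_0$ is taken large. Asymptotic notation below is uniform on $\mathcal R$ as $L\to\infty$.

By (19) and the first two gauges,

$$\ell=2\sigma\beta\,(1+O(L^{-1/2})),\qquad P/\ell=3\beta\,(1+O(L^{-1/2})). \tag{22}$$

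So $\Lambda_i>0$, and the third gauge gives $\ell_i/\ell_l=1+O(1/L)$. By (19), both $\ln w_i$ and $\ln\delta_i$ equal $L_i+O(\ln\sigma_i)$. Therefore

$$\ell_i\sim2f_i^p\big(\sigma_i^{3/2}e^{-L_i}\big)^{1+p},\qquad\ln\ell_i=-L_i-p\sigma_i+O(\ln\sigma_i). \tag{23}$$

Some neuron has $d/M\le f_i\le d$, and for it $\sigma_i=O(L)$. By (23), the same bound then holds for every neuron. Maximizing $p\ln f_i=\ln\ell_i+(1+p)L_i+O(\ln L)$ over $i$ gives $\ln\ell_i=-(1+p)L+O(\ln L)$. Hence

$$\sigma_i=L+\frac{L-L_i}p+O(\ln L). \tag{24}$$

It follows that $\sum_i\pi_i\sigma_i^{-s}\sim L^{-s}$ for each fixed $s$, since neurons with $L-L_i\ge\sqrt L$ have negligible $\pi_i$. Solving the first relation in (23) for $f_i$ and summing now gives

$$\ell_i\sim\ell_*:=2d^p\big(L^{3/2}e^{-L}\big)^{1+p},\qquad K\sim d\,\ell_*. \tag{25}$$

Put $\eta=(\lambda d\,\ell_*/2)^{1/(1-p)}$. This number is exponentially small in $L$, uniformly in $\lambda$.

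*Step 3: the field restores the gauges.* The third gauge gives $|\nu-\Lambda_i|=O(\ell_*L^{-3/2})$. Since $\beta_i\asymp\ell_*/L$, (22) yields $\nu-\ell_i=-3\beta_i(1+O(L^{-1/2}))$. Therefore

$$\begin{aligned}X\ln w&=\beta^2\big(r(r-3)+O(L^{-1/2})\big),\\X\ln\delta&=O(\beta^2L^{-1/2}),\\X\ln y_j&=\beta\gamma_j\big(1+O(L^{-1/2})\big).\end{aligned} \tag{26}$$

By (19) and the second gauge, $\gamma_j\sim N^{(1-p)/2}\sigma^{-(1+p)/2}\beta$. Thus

$$XL_i\sim\tfrac14N^{(1-p)/2}\ell_*^2\sigma_i^{-a},\qquad XL=\sum_i\pi_iXL_i\sim\tfrac14N^{(1-p)/2}\ell_*^2L^{-a}. \tag{27}$$

The functions $\ell/f_i^p$ and $P/f_i^{2p}$ are sums of positive monomials in $w,\delta,y_j,\|y\|$, and $P/\ell^2=O(1/L)$. So $\ln(\Lambda/f_i^p)$ has bounded derivatives, and (20) and (26) give

$$X\ln\Lambda_i=p\ell_i(\nu-\Lambda_i)+O(\ell_*^2L^{-2}).$$

Combining this with (19), (26) and (27), every gauge $H$ satisfies

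$$XH=-\Gamma_H\,(H+o(1)). \tag{28}$$

For the three families in (21), $\Gamma_H$ is $(1+p)r_i^2\beta_i^2$, $(1-p)\beta_i\langle\gamma_i\rangle$ and $p\ell_*^2$, respectively. In each case $c\ell_*^2L^{-3}\le\Gamma_H\le C\ell_*^2$.

*Step 4: the iteration follows the field.* Call $\theta$ *admissible* if $z(\theta)\in[1/2,3/2]$ and the segment from $\theta$ to $T\theta$ contains a point $\bar\theta=\theta+tb(\theta)\in\mathcal R$ within distance $L^{-2}$ of $\theta$. Here $L$, $\zeta$, $\nu$ and $X$ are evaluated at $\bar\theta$. Write $\varepsilon$ for any quantity that is $O(e^{-cL})$.

Within distance $2L^{-2}$ of $\bar\theta$, the logarithms of $|b_n|$, $|\partial f/\partial\theta_n|$ and $K$ have first derivatives $O(L)$. These functions, the gauges, $L$ and the $L_i$ all have first and second derivatives bounded by a power of $L$.

For admissible $\theta$ it follows that $|E|\asymp\eta$ and $|u|\asymp\eta/\ell_*$, so the step has length $O(\eta)$. All terms of $\nabla f\cdot b$ are positive, so $\kappa/K$ and $K^+/K$ equal $1+\varepsilon$. By Lemma 2, $E$ changes sign and $z^+\in[1/2,3/2]$.

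The same argument applies to the next segment. It crosses $f=d$ exactly once, at

$$\bar\theta^+=T\theta+t^+b(T\theta),\qquad t^+=(1+\varepsilon)E^+/K.$$

Put $s=u-t+t^+$ and $h=-p\,u\,t^+$. Then $h>0$ and $h\ell_*^2\asymp\eta^2$. Since $b_n(T\theta)-b_n(\theta)=u\,b_n(\theta)(p\zeta_n+\ell_*\varepsilon)$, we obtain

$$\bar\theta_n^+-\bar\theta_n=s\,b_n(\theta)+t^+\big(b_n(T\theta)-b_n(\theta)\big)=b_n(\theta)\,(s-h\zeta_n+h\ell_*\varepsilon).$$

Apply the mean value theorem to $f(\bar\theta^+)=f(\bar\theta)$. It expresses $s/h$ as a mean of the numbers $\zeta_n+\ell_*\varepsilon$, with weights that differ from those defining $\nu$ by factors $1+\varepsilon$. Since $\zeta_n=O(\ell_*)$, this gives $s/h=\nu+\ell_*\varepsilon$. Therefore

$$\ln\bar\theta_n^+-\ln\bar\theta_n=h\,(X\ln\theta_n+\ell_*^2\varepsilon). \tag{29}$$

By Taylor's formula and (28), every gauge satisfies

$$H^+=(1-h\Gamma_H)H+h\Gamma_H\,o(1),\qquad0<h\Gamma_H<1,$$

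and so stays in $[-1,1]$. By (27), all $L_i$ increase. By (24), the condition $\sigma_i\ge L/2$ persists. Hence $\bar\theta^+\in\mathcal R$, and $T\theta$ is admissible.

*Step 5: an open set of admissible points.* Give every neuron $r_i=3$ and equal center coordinates $y_{i1}=\dots=y_{iN}$. Choose $\sigma_1$ large and $f_1=d$. For $i\ge2$ take $L_i=L_1/2$. By (23) and the intermediate value theorem, there is $\sigma_i\ge L_1$ with $\Lambda_i=\Lambda_1$.

These $f_i$ are exponentially small, so multiplying $w_1$ by a factor $1+\varepsilon$ restores $f=d$. We obtain a point $\hat\theta\in\mathcal R$ whose gauges are all $o(1)$.

Now let $\theta=\hat\theta-\eta\,b(\hat\theta)/K(\hat\theta)$. Then $z(\theta)=1+o(1)$. By the estimates of Step 4, its segment crosses $f=d$ transversally within $O(\eta)$ of $\hat\theta$. So a neighborhood of $\theta$ is admissible, with $L_i/L=1/2+o(1)$ for $i\ge2$.

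*Step 6: the rates.* By (27) and (29), $\Delta L\asymp\eta^2L^{-a}$, a positive continuous function of $L$. Hence $L\to\infty$. Lemma 2 then gives $z\to1$, so $|E|\sim\eta$, $|u|\sim2\eta/K$ and $h\ell_*^2\sim2p\eta^2/d^2$. Consequently

$$\Delta L_i\sim A_0\eta^2\sigma_i^{-a},\qquad\Delta L\sim A_0\eta^2L^{-a},\qquad A_0=\frac{pN^{(1-p)/2}}{2d^2}. \tag{30}$$

By (25), the function $W(L)=L^a/\eta^2$ satisfies $W'\sim\chi W$. Thus $\Delta W\to\chi A_0$ and $W\sim\chi A_0k$. It follows that $L\sim(\ln k)/\chi$ and $\eta^2\sim L^a/(\chi A_0k)$, which is (18).

For $i\ge2$ put $\rho=L_i/L$. By (24) and (30),

$$\Delta\rho=\big(\psi(\rho)-\rho+o(1)\big)\frac{\Delta L}{L^+}.$$

The factors $\Delta L/L^+$ tend to zero and have infinite sum. The function $\psi(\rho)-\rho$ is positive on $[0,\rho_*)$ and negative on $(\rho_*,1)$. For large $L_0$, the sequence cannot cross a fixed level in $(\max\{\rho_*,1/2\},1)$ from below, so $\rho\to\rho_*$. Then $L_1\sim L$. Since $\ln w_i$ and $\ln\delta_i$ equal $L_i+O(\ln L)$, and the iterates are within $O(\eta)$ of the crossing points, statement 2 follows.

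Finally, at the input $x^*+v$, neuron $i$ outputs

$$f_i\exp\big((2y_i\cdot v-\|v\|^2)/\delta_i^2\big).$$

Here $\delta_i\to\infty$ and $\|y_i\|/\delta_i^2=\sigma_i/\|y_i\|\to0$. Since $f_i>0$ and $\sum_if_i\to d$, statement 3 follows. ∎

### D. Zero initial weight

The open set constructed above consists of large parameters. The next result shows that the same regime is also reached from an ordinary initialization.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $M=N=1$, $w(0)=0$ and $|\mu(0)-x^*|>\delta(0)>0$. There is $d_0>0$ such that, for each $d$ with $0<|d|<d_0$ and all sufficiently small $\lambda$, either $E(k)=0$ for some $k$ or the conclusions of Theorem 3 hold after a transient.

*Proof:* By symmetry, assume $d>0$ and $y(0)>0$, and suppose that $E$ never vanishes. Choose a closed ball $\mathcal B$ about $\theta(0)$ on which $y>\delta>0$. On $\mathcal B$, the gain $K$ is bounded below, and $\kappa/K$ and $K^+/K$ tend to $1$ uniformly as $\lambda\to0$.

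While $z>3^{1/(1-p)}$, the error stays positive and each step reduces it by at least $cu$. This phase is finite and moves $\theta$ by $O(d)$. By Lemma 2, $z$ then enters $[1/2,3/2]$ after a further displacement $O(\lambda^{1/(1-p)})$. For small $d$ and $\lambda$, the next crossing point lies in $\mathcal B$ and has $y>11d$.

Consider the trajectory of $X$ through such a point. Put $g=\sigma^{-(1+p)/2}$ and $S=2\sigma(1+g)$. Since $\nu=\Lambda$ and $w=de^\sigma$, division of $X$ by $\beta^2/(r+S)$ gives

$$\sigma'=rS(r-3-g),\qquad L'=g\big(r^2-(2+g)r+S\big),\qquad r=\Big(\frac{e^{L-\sigma}}d\Big)^{1+p}\sigma^{-(1+3p)/2}.$$

For $\sigma\ge1$ we have $g\le1$ and $S\ge4$, so $L'>0$. At $\sigma=1$, the bound $y>11d$ gives $r>4$, so $\sigma'>0$. Thus $\sigma$ stays above $1$.

If $L$ were bounded, $\sigma$ would be bounded too, because it decreases when $r<3$. Then $L'$ would be bounded below, a contradiction. So $L\to\infty$. On any bounded range of $\sigma$, we have $d\sigma/dL\ge1$ once $L$ is large, and therefore $\sigma\to\infty$.

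For large $\sigma$, the inequality $r\ge7/2$ implies $d\sigma/dL\ge1/(7g)$, and hence $d\ln r/dL\le-1$. The inequality $r\le3$ implies $d\ln r/dL\ge1$. So eventually $r\in[3,7/2]$ and $\sigma\sim L$. The trajectory thus reaches the relative interior of $\mathcal R$ in finite time.

On compact subsets of the orthant, the calculation in Step 4 holds with $O(\lambda^{1/(1-p)})$ in place of $\varepsilon$. Hence (29) is a consistent Euler scheme for the smooth field $X$, with steps $h\asymp\lambda^{2/(1-p)}$. The set $\mathcal B\cap\{f=d\}$ is compact, and $\mathcal R$ does not depend on $\lambda$. For small $\lambda$ the orbit therefore becomes admissible, and Step 6 applies. ∎

## IV. Numerical Illustration

This section evaluates the formulas for the tuning of [2], namely $p=0.6$, $\lambda=0.005$ and $M=5$. No simulation is involved.

Every element of $\mathcal D$ has absolute value below $1.8\times10^{-5}$, so Theorem 2 covers all larger constant disturbances. In Theorem 3, $\chi=8$ and $\rho_*\approx0.073$. For $N=2$,

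$$|E(k)|\sim C\,|d|\,\frac{(\ln k)^{1.4}}{\sqrt k},\qquad C\approx0.033,$$

and the parameters of the leading neuron grow like $k^{1/8+o(1)}$.

For parameters of order one, (29) gives a drift of order $\lambda^{2/(1-p)}$ per step. This is about $3\times10^{-12}$ for $p=0.6$ and about $2\times10^{-6}$ for $p=0.2$. At the tuning of [2], the drift would not be visible in a short simulation.

## V. Conclusion

At a constant input, fixed-step finite-time gradient descent increases the quantity (10) whenever it moves a center or a width. With an exact error signal and a constant disturbance outside a finite set, almost every orbit is consequently unbounded or switches the network off. On a nonempty open set, the error does tend to zero, but at the rate (18) and with parameters that grow without bound. The full basin of this regime and the closed loop with a state-dependent network input remain open.
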